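# Logarithmically Many Reports per Sample: Tight Limits for Output Estimation with Anytime Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ballotta, Schenato and Carlone computed the best preprocessing delay $\tau$ for a sensor that monitors a scalar system with noise intensity $b/\tau$. We ask how much is gained if the sensor reports each sample at $k$ fixed processing times, or streams all its intermediate results. The task is to estimate the measured scalar output of a minimal linear Gaussian system of order $n$. Later results subsume earlier ones, and communication and fusion take no time. For $n=1$, no policy improves on the best single delay by more than a factor $e$, and this constant is sharp. For general $n$, the worst-case loss of the best $k$ reports relative to streaming is $(2n)^{\Theta(1/k)}$, and it equals $n^{1/k}$ up to a polylogarithmic factor. Hence a single delay can lose a factor of almost $n$, and $\Theta(\varepsilon^{-1}\log 2n)$ reports are necessary and sufficient to guarantee a loss of at most $1+\varepsilon$, for $0<\varepsilon\le1$. The upper bounds allow unstable dynamics, and the lower bounds use stable systems.

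## 1. Introduction

Many perception pipelines are anytime algorithms (Zilberstein, 1996): their output improves as they run. A tracker fed by such a sensor must balance the accuracy of a measurement against its age. Ballotta et al. (2020a) model this by a noise intensity $b/\tau$ after a processing time $\tau$, and find the optimal $\tau$ for a scalar system.

An anytime algorithm need not stop when it reports, however. A camera can send a rough position at once and later send better ones computed from the same frame. How much accuracy does a single delay give up, and how many reports recover it?

Related work on processing networks has extended the model to multivariate systems and sensor selection (Ballotta et al., 2020b), and to sensors that switch between raw and processed data (Ballotta et al., 2024). These formulations assign one processing time to each sample. They do not measure the cost of that restriction.

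In sensorimotor control, Nakahira et al. (2021) and Stenberg et al. (2021) show that a fast, coarse channel combined with a slow, accurate one can far outperform either alone. Jinan et al. (2020) study successive refinement of the samples of an autoregressive process under a bit-rate constraint. The benefit of combining delays is therefore known. To our knowledge, its worst-case size and the number of delays it requires have not been determined.

We settle both questions, to the precision stated below, for estimation of the measured scalar output with nested noise $b/\tau$ and no other latency (Section 2). Let $R(n,k)$ be the worst-case ratio between the error of the best $k$ reports and the error of streaming, over signals of order at most $n$. Section 3 shows that $R(1,1)=e$. Sections 4 and 5 prove the main result: there are absolute constants $c,c'>0$ such that, for all $n,k\ge1$,

$$
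(2n)^{c/k}\le R(n,k)\le(2n)^{c'/k},\qquad
\frac{c\,n^{1/k}}{(\ln 2n)^{42}}\le R(n,k)\le4(144n)^{1/k}. \tag{1}
$$

A signal of order $n$ can have $n$ arbitrarily separated time constants, so one might expect to need at least $n$ reports. The reason that $O(\log 2n)$ suffice is that refinement matters only on one window of ages, whose endpoints have ratio $O(n)$. Section 6 treats networks of identical sensors and shows that no bound like (1) holds for unmeasured states. Section 7 concludes.

## 2. Estimation from repeated reports: problem formulation

### 2.1 Components of the model

**Dynamical system.** A *signal of order $n$* is the output of

$$dx_t=Ax_t\,dt+B\,dw_t,\qquad y_t=Cx_t\in\mathbb R,\qquad x_t\in\mathbb R^n .$$

Here $w$ is a standard Wiener process, $(A,B)$ is controllable and $(A,C)$ is observable. The initial state is Gaussian with positive definite covariance. The signal is *stable* if $A$ is Hurwitz.

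**Smart sensor.** Processing the sample acquired at time $t$ for a time $\tau$ yields $z_t(\tau)=y_t+v_t(\tau)$. Since we use several results from one sample, we must specify their joint law.

**Assumption 1 (Nested refinements).** The noise $v$ is zero-mean Gaussian, independent of $x$, and

$$\mathbb E[v_t(\tau)v_{t'}(\tau')]=\frac{b}{\max(\tau,\tau')}\,\delta(t-t').$$

This is the law of a running average of independent features, which is how Ballotta et al. (2020a) motivate $b/\tau$. Under it, the latest result is a sufficient statistic for all earlier results from the same sample.

**Communication.** A *schedule* is a finite set of positive processing times at which every sample is reported. Delivery is reliable and instantaneous.

**Fusion center.** The center holds the sample of age $u$ with noise intensity $b/J(u)$. Here $J(u)$ is the largest report time not exceeding $u$, or $0$ if there is none. More generally, a *profile* is any nondecreasing function with $0\le J(u)\le u$. We write $p(J)$ for the steady-state error variance of the Kalman estimate of $y_t$. Fusion takes no time.

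### 2.2 The benchmark

*Streaming* is the profile $J_*(u)=u$, with error $p_*$. By time $t$, only the results $z_s(\tau)$ with $s+\tau\le t$ can exist, and streaming supplies a sufficient statistic for them. Thus $p_*$ bounds from below the steady-state error of every policy, including adaptive, randomized and nonlinear ones.

**Problem 1.** Let $p_k$ be the infimum of $p(J)$ over schedules with at most $k$ reports. Determine $R(n,k)=\sup p_k/p_*$, where the supremum is over all $b>0$ and all signals of order at most $n$.

Rescaling $y$ makes $b=1$, which we assume unless $b$ is displayed. We use the classical least-squares description of the Kalman filter (see, e.g., Willems, 2004). A *trajectory* is a solution on $u\ge0$ of

$$\dot\xi=-A\xi-B\nu,\qquad \varphi=C\xi .$$

Its *energy* is $E_J=\int_0^\infty(|\nu|^2+J\varphi^2)\,du$. Hats denote Fourier transforms, and $\|\cdot\|$ is the $L^2$ norm.

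**Lemma 1 (Variational formulas).**

(i) For a nonzero profile,

$$1/p(J)=\inf\{E_J:\varphi(0)=1\}. \tag{2}$$

If $J$ is constant on $[L,\infty)$, the infimum is attained, and the minimizer satisfies $\xi(L+u)=e^{\bar Au}\xi(L)$ for a Hurwitz matrix $\bar A$.

(ii) For a stable signal with spectral density $S$,

$$p(J)=\inf_{h\in L^1(0,\infty)}\ \frac1{2\pi}\int|1-\hat h|^2S\,d\omega+\int_0^\infty\frac{h^2}{J}\,du, \tag{3}$$

$$p(J)=\sup_\varphi\frac{\varphi(0)^2}{\mathcal E_J(\varphi)}=\sup_\varphi\,\big[2\varphi(0)-\mathcal E_J(\varphi)\big]. \tag{4}$$

In (4), $\varphi$ ranges over nonzero real continuous functions in $L^2(\mathbb R)$, and

$$\mathcal E_J(\varphi)=\frac1{2\pi}\int\frac{|\hat\varphi|^2}{S}\,d\omega+\int_0^\infty J\varphi^2\,du .$$

*Proof.* See Appendix A.

Two consequences of (2) will be used repeatedly.

- *Concavity.* If $J\ge\sum_i\theta_iJ_i$ with $\theta_i\ge0$ and $\sum_i\theta_i\le1$, then $1/p(J)\ge\sum_i\theta_i/p(J_i)$.
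- *Scaling.* Under the profile $J$, the signal $\alpha y_{\alpha t}$ has error $\alpha^2p(J^\alpha)$, where $J^\alpha(u)=\alpha J(u/\alpha)$.

## 3. Scalar signal: one report

Let $dx_t=ax_t\,dt+\sigma\,dw_t$, $y_t=x_t$ and $s=\sigma^2/b>0$. Theorem 1 of Ballotta et al. (2020a) states that a single delay $\tau$ has error

$$\frac{be^{2a\tau}}\tau\Big(a+\sqrt{a^2+s\tau}\Big)+\frac{\sigma^2}{2a}\big(e^{2a\tau}-1\big), \tag{5}$$

and that the optimal delay solves $s\tau^3+a^2\tau^2=1/4$. The next result says how far this optimum can be improved.

**Theorem 2 (Scalar limit).** With $\zeta=a^2s^{-2/3}$ and $\mathrm{Ai}$ the Airy function,

$$p_*=\frac{\sigma^2}{-s^{1/3}\,\mathrm{Ai}'(\zeta)/\mathrm{Ai}(\zeta)-a}.$$

Moreover $p_1\le e\,p_*$, and $R(1,1)=e$.

*Proof.* See Appendix B.

For Brownian motion, $p_1/p_*\approx1.378$.

## 4. Signals of order $n$: upper bounds

**Theorem 3 (Few reports suffice).** Consider any signal of order $n$, stable or not.

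(a) The $k$ report times $\tau_i=\frac13\sqrt{b/p_*}\,(144n)^{(i-1)/k}$, $i=1,\dots,k$, give error at most $4(144n)^{1/k}p_*$.

(b) For $0<\varepsilon\le1$, some schedule with at most $c_1\varepsilon^{-1}\ln2n$ reports gives error at most $(1+\varepsilon)p_*$. The constant $c_1$ is absolute.

Both schedules depend on the signal only through $n$ and $b/p_*$.

The theorem follows from a bound for the *window profile* $J_{\ell,L}(u)=\min(u,L)\mathbf 1_{u\ge\ell}$, which streams only between ages $\ell$ and $L$.

**Proposition 4 (Window of useful ages).** Let $b=p_*=1$, $0<\ell\le1\le L$ and $0<\delta\le\frac12$. Then

$$\frac1{p(J_{\ell,L})}\ge(1-2\delta)^2-\frac{\ell^2}2-\frac n{2e\delta^2L}.$$

To prove it, we turn the optimal trajectory for the window into a cheap trajectory for streaming. The obstacle is a long tail, which the weight $u$ makes expensive. The following filter removes the tail while changing $\varphi(0)$ only slightly.

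**Lemma 5 (Damping).** Let $\bar A$ be a real Hurwitz $n\times n$ matrix and let $\eta>0$. There is a real stable rational function $H(s)=1-\int_0^\infty r(v)e^{-sv}dv$, with $|H(i\omega)|\le1$ and $\|r\|^2\le2n\eta$, that has the following property. Write

$$H[f](u)=f(u)-\int_0^\infty r(v)f(u+v)\,dv .$$

Then every $f(u)=Ce^{\bar Au}x$ satisfies

$$\int_0^\infty e^{2\eta u}H[f](u)^2\,du\le\int_0^\infty f(u)^2\,du .$$

*Proofs.* See Appendix C for all three statements.

The proof of Lemma 5 uses the standard description of sums of exponentials through a Blaschke product. Baranov and Zarouf (2013) use the corresponding model spaces to prove inequalities for rational functions that depend on the distance of the poles from the boundary. Here the filter $H$ removes any dependence on that distance.

## 5. Signals of order $n$: lower bounds

**Theorem 6 (Lower bounds).** There is an absolute constant $c>0$ such that, for all $n,k\ge1$:

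(a) $R(n,k)\ge(2n)^{c/k}$;

(b) $R(n,k)\ge c\,n^{1/k}/(\ln2n)^{42}$.

Both bounds hold with the supremum restricted to stable signals.

*Proof.* See Appendix D.

**Corollary 7 (Number of reports).** The bounds (1) hold. For $0<\varepsilon\le1$, the least $k$ with $R(n,k)\le1+\varepsilon$ is $\Theta(\varepsilon^{-1}\ln2n)$.

*Proof.* If $k\ge c_1\ln2n$, apply Theorem 3(b) with $\varepsilon=c_1\ln(2n)/k$. Otherwise apply Theorem 3(a), where now $4\le(2n)^{2c_1/k}$. In both cases $R(n,k)\le(2n)^{c'/k}$. The remaining bounds in (1) are Theorems 3(a) and 6. Finally, $(2n)^{c/k}\le1+\varepsilon$ forces $k\ge c\,\varepsilon^{-1}\ln2n$. ∎

The examples behind Theorem 6 place many signals in distant frequency bands, so that one schedule must serve them all.

**Lemma 8 (Superposition).** Take finitely many stable signals with orders $n_j$ and errors $p^{(j)}$, and let $n\ge2\sum_jn_j$. Then, already over stable signals,

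$$R(n,k)\ge\frac{\inf_J\sum_jp^{(j)}(J)}{\sum_jp^{(j)}_*},$$

where $J$ ranges over schedules with at most $k$ reports.

Part (a) of Theorem 6 uses scalar components. Part (b) needs components that can be tracked only from very fresh data or from accurate data on a faint, old echo.

For intuition, consider a signal of bandwidth $1/\Delta$ with $y_t=\sqrt{M\Delta}\,y_{t-M}$. Data of age $M$ reveal $y_{t-M}$ with variance about $1/(\Delta J(M))$, and hence $y_t$ with variance about $M/J(M)$. The associated filter $1-\sqrt{M\Delta}\,e^{-sM}$ is a half-plane analogue of the factors that Horowitz (1974) used to construct zero sets in Bergman spaces. The next lemma produces this behavior with a stable signal of finite order.

**Lemma 9 (Echo signal).** Let $n$ exceed a suitable absolute constant, and set $K=\lceil\ln n\rceil^3$ and $q=2K^2$. Suppose that $0<\Delta\le1$, $M\Delta\ge1$ and $2\le M/\Delta\le n$. Then some stable signal of order at most $13q^2M/\Delta$ has $p_*=O(q^2)$ and, for every profile $J$,

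$$\frac1{p(J)}=O\Big(\Delta J(\Delta)+\frac{J(qM)}M+\frac qn\Big).$$

The implied constants are absolute.

*Proofs.* See Appendix D for Lemma 8 and Appendix E for Lemma 9.

## 6. Extensions to multiple sensors and unmeasured states

### 6.1 Identical sensors that report once

Consider $N$ identical sensors with independent noises, each reporting once, with no communication or fusion delay. With a common delay, they act as one sensor with constant $b/N$. By Theorem 6(b), the best common delay can therefore lose a factor $n/\mathrm{polylog}\,n$ relative to streaming by all sensors.

If $k$ divides $N$, we can instead assign $N/k$ sensors to each report time of Theorem 3(a). The resulting profile is at least $1/k$ times the profile in that theorem. By concavity, the loss is at most $4k(144n)^{1/k}$. In particular, on some stable signals, two identical sensors gain a factor $\sqrt n/\mathrm{polylog}\,n$ by using different delays.

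### 6.2 Unmeasured states

Theorem 3 needs the estimated quantity to be the measured one. It fails when a position is estimated from its velocity.

**Proposition 10.** For $\Lambda>1$, let $\ddot x+(1+1/\Lambda)\dot x+x/\Lambda=\dot w$, $y=\dot x$ and $b=1$. The error in estimating $x_t$ is at most $4+2\ln\Lambda$ with streaming. It is at least $\Lambda^{1/(k+1)}/51$ with any $k$ reports.

*Proof.* See Appendix F.

## 7. Conclusions

In the model of Section 2, the optimal single delay is within a factor $e$ of every policy for scalar systems, but it can lose a factor of almost $n$ for signals of order $n$. With $k$ reports the worst-case loss falls to about $n^{1/k}$, and a loss of $1+\varepsilon$ takes $\Theta(\varepsilon^{-1}\log2n)$ reports.

The lower bounds concern fixed schedules of per-sample results. They do not cover a sensor that runs the streaming filter on board. We have not optimized the exponent $42$, and we have not charged communication or fusion time for the additional reports.

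## Appendix A. Proof of Lemma 1

Suppose the filter started $U$ time units ago with covariance $P_0$. By the least-squares description, the reciprocal of its error is the minimum of

$$\int_0^U(|\nu|^2+J\varphi^2)\,du+\xi(U)^\top P_0^{-1}\xi(U)$$

subject to $\varphi(0)=1$. Let $U\to\infty$.

Controllability provides trajectories of finite energy, and observability forces each of them to tend to zero. So the upper limit of the minima is at most the infimum in (2). Conversely, the finite-horizon minimizers have bounded $\|\nu\|$ and, by observability, bounded $\xi(0)$. A weak limit gives the reverse inequality. If $J$ is constant on $[L,\infty)$, the problem on that interval is a standard LQR problem, and $\bar A$ is its closed-loop matrix.

For (ii), start the signal in its stationary law. The expression in (3) is the error of the linear estimator with kernel $h$.

For (4), let $G(s)=C(sI-A)^{-1}B$. The decaying trajectories are $\xi(u)=\int_0^\infty e^{Av}B\nu(u+v)\,dv$. Allowing and charging inputs on $u<0$ does not change (2). On the whole line, $\hat\varphi(\omega)=G(-i\omega)\hat\nu(\omega)$, so the least input energy that produces $\varphi$ is $\frac1{2\pi}\int|\hat\varphi|^2/S$. This gives the first form of (4), and optimizing the scale of $\varphi$ gives the second. For $J=0$, (4) is the Cauchy–Schwarz inequality, with equality at the autocovariance. ∎

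## Appendix B. Proof of Theorem 2

Take $b=1$. For a decaying trajectory with $\xi(0)=1$,

$$\sigma^2E_J=\int_0^\infty\big(\dot\xi^2+(a^2+sJ)\xi^2\big)\,du-a .$$

The minimizer solves $\ddot\xi=(a^2+sJ)\xi$, and the minimum is $-\dot\xi(0)-a$. For streaming, $\xi(u)=\mathrm{Ai}(\zeta+s^{1/3}u)/\mathrm{Ai}(\zeta)$, which gives the formula for $p_*$. This function is positive and decreasing.

Now let $\xi$ be the minimizer for the optimal single delay $\tau$, and set $\lambda=\sqrt{a^2+s\tau}$. The optimality equation reads $2\lambda\tau=1$. We have $\xi(u)=\xi(\tau)e^{\lambda(\tau-u)}$ for $u\ge\tau$. Since $|a|\le\lambda$, solving backward gives $0<\xi(u)\le\xi(\tau)e^{\lambda(\tau-u)}$ for $u\le\tau$. Therefore

$$\int_0^\infty u\,\xi^2\le\frac{e\,\xi(\tau)^2}{4\lambda^2}=e\,\tau\int_\tau^\infty\xi^2 .$$

Hence $1/p_*\le e/p_1$.

For sharpness, fix $a>0$ and let $s\to0$. Then $\tau\to1/(2a)$, and (5) gives $p_1\to4ea^2$. The expansion $-\mathrm{Ai}'(\zeta)/\mathrm{Ai}(\zeta)=\sqrt\zeta+1/(4\zeta)+O(\zeta^{-5/2})$ gives $p_*\to4a^2$. ∎

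## Appendix C. Proofs of the upper bounds

### Proof of Lemma 5

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $-\bar A$, and set $\eta_j=\min(\eta,\operatorname{Re}\lambda_j)$. Define

$$H(s)=\prod_j\frac{s+\bar\lambda_j-2\eta_j}{s+\bar\lambda_j},\qquad
\Theta(s)=\prod_j\frac{s-\lambda_j}{s+\bar\lambda_j}.$$

Both functions are real and stable. On the imaginary axis, $|H|\le1$ and $|\Theta|=1$. Hence $|1-H|^2\le2\operatorname{Re}(1-H)$ there. The right side is the Fourier transform of $r(|v|)$. Plancherel's identity and Fourier inversion give

$$\|r\|^2\le r(0^+)=2\sum_j\eta_j\le2n\eta .$$

Next consider

$$Z(s)=\frac{H(s)}{\Theta(s)}=\prod_{j:\ \operatorname{Re}\lambda_j>\eta}\frac{s+\bar\lambda_j-2\eta}{s-\lambda_j}.$$

It has no poles in the strip $0\le\operatorname{Re}s\le\eta$. So on that strip $Z(s)=\int e^{-sv}\mu(dv)$ for a single measure $\mu$ on $\mathbb R$. Put $Z[g](u)=\int g(u+v)\,\mu(dv)$, and define $\Theta[\cdot]$ in the same way.

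Each zero of $Z$ is the mirror image of a pole in the line $\operatorname{Re}s=\eta$, so $|Z|=1$ on this line. By Plancherel's identity, $\|e^{\eta u}Z[g]\|=\|e^{\eta u}g\|$ on $\mathbb R$.

Extend $f$ by zero to $u<0$, and let $g=\Theta[f]$. Then $\|g\|=\|f\|$. For $u\ge0$, the Cayley–Hamilton theorem gives $g(u)=Ce^{\bar Au}\Theta(-\bar A)x=0$. Since $H[f]=Z[g]$,

$$\|e^{\eta u}H[f]\|=\|e^{\eta u}g\|\le\|g\|=\|f\|. \qquad∎$$

### Proof of Proposition 4

Let $J=J_{\ell,L}$ and $V=1/p(J)\le1$. Let $(\xi,\nu,\varphi)$ attain (2).

Since $J$ is nondecreasing, the trajectory shifted to start at any $u\ge0$ has energy at most $V$. By (2), its energy is at least $V\varphi(u)^2$. Hence $|\varphi|\le1$. As $J\ge1$ on $[1,\infty)$, it follows that $\|\varphi\|^2\le1+V\le2$.

Apply Lemma 5 with the matrix $\bar A$ of Lemma 1 and $\eta=\delta^2/n$. By time invariance, $(\tilde\xi,\tilde\nu,\tilde\varphi)=(H[\xi],H[\nu],H[\varphi])$ is a trajectory. It satisfies

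$$\tilde\varphi(0)\ge1-\|r\|\,\|\varphi\|\ge1-2\delta .$$

The operator $H[\cdot]$ is a contraction on $L^2$, and $H[f](u)$ depends only on $f$ restricted to $[u,\infty)$. Therefore $\|\tilde\nu\|\le\|\nu\|$, and $\int_U^\infty\tilde\varphi^2\le\int_U^\infty\varphi^2$ for every $U\ge0$. Integrating the latter over $U\in[0,L]$ yields

$$\|\tilde\nu\|^2+\int_0^\infty\min(u,L)\tilde\varphi^2\le\|\nu\|^2+\int_0^\infty\min(u,L)\varphi^2\le V+\frac{\ell^2}2 .$$

For the rest of the streaming energy, use $v\le e^{2\eta v}/(2e\eta)$ and Lemma 5 with $f=\varphi(L+\cdot)$:

$$\int_L^\infty(u-L)\tilde\varphi^2\le\frac1{2e\eta}\int_L^\infty\varphi^2\le\frac1{2e\eta L}.$$

Since $p_*=1$, the total streaming energy is at least $\tilde\varphi(0)^2$. Adding the last two displays proves the claim. ∎

### Proof of Theorem 3

By scaling, assume $b=p_*=1$. The unit of time is then $\sqrt{b/p_*}$ in the original variables.

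(a) Take $\ell=1/3$, $L=48n$ and $\delta=1/6$. Proposition 4 gives

$$1/p(J_{\ell,L})\ge\tfrac49-\tfrac1{18}-\tfrac3{8e}>\tfrac14 .$$

The stated schedule satisfies $J\ge(144n)^{-1/k}J_{\ell,L}$. Concavity completes the proof.

(b) Let $m$ be the least integer with $11\cdot2^{-m}\le\varepsilon/2$. For $j\ge0$, let $J_j$ be the window profile of the interval $I_j=[64^{-j},64^jn]$. Then

$$1/p(J_j)\ge1-5\cdot4^{-j}.$$

This is trivial for $j=0$, and for $j\ge1$ it follows from Proposition 4 with $\delta=4^{-j}$. By concavity, the profile $\bar J=\sum_{j=0}^{m-1}2^{j-m}J_j$ satisfies

$$1/p(\bar J)\ge1-11\cdot2^{-m}\ge1/(1+\varepsilon).$$

It remains to dominate $\bar J$ by a short schedule. Set $I_{-1}=\emptyset$. For $0\le j\le m$,

$$\bar J(u)\le(1-2^{j-m-3})\,u\qquad\text{on }I_j\setminus I_{j-1}.$$

For $j\le1$, this holds because the weights sum to $1-2^{-m}$. For $j\ge2$, it holds because $J_{j-2}(u)\le u/2$ on that set.

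On each interval of $I_j\setminus I_{j-1}$, place a geometric grid of reports that includes the endpoints and has ratio at most $1+2^{j-m-3}$. The resulting profile dominates $\bar J$ on $I_m$. Below $I_m$ we have $\bar J=0$, and above $I_m$ the profile equals $64^mn\ge\bar J$.

The grid has $O(2^m\ln2n)$ points for $j=0$ and $O(2^{m-j})$ points for each $j\ge1$. The total is $O(\varepsilon^{-1}\ln2n)$. ∎

## Appendix D. Proofs of the lower bounds

### Proof of Lemma 8

Let $S_j$ be the spectra, indexed by $j\ge1$, and put

$$S^\Omega(\omega)=\sum_j\big[S_j(\omega-j\Omega)+S_j(\omega+j\Omega)\big].$$

By spectral factorization, this is the spectrum of a stable signal of order at most $2\sum_jn_j$. We let $\Omega\to\infty$.

*Streaming.* Take kernels $h_j$ that are nearly optimal in (3), and set $h=\sum_j2\cos(j\Omega u)h_j$. By the Riemann–Lebesgue lemma, $\int h^2/u\to2\sum_j\int h_j^2/u$. Also $\hat h(\omega\pm j\Omega)\to\hat h_j(\omega)$ pointwise and boundedly. Dominated convergence then gives

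$$\limsup p_*^\Omega\le2\sum_jp_*^{(j)} .$$

*Schedules.* Take any sequence $\Omega\to\infty$ and any schedules $J_\Omega$ with at most $k$ reports. Along a subsequence, the report times converge in $[0,\infty]$. Then $J_\Omega\to J$ almost everywhere, for a possibly empty schedule $J$ with at most $k$ reports.

Let $\varphi_j$ maximize the second form of (4) for $S_j$ and $J$. By Lemma 1 and its proof, these maximizers exist and decay exponentially. Set $\varphi=\sum_j2\cos(j\Omega u)\varphi_j$.

The inequality $|\sum a_i|^2/\sum s_i\le\sum|a_i|^2/s_i$ gives

$$\int|\hat\varphi|^2/S^\Omega\le2\sum_j\int|\hat\varphi_j|^2/S_j .$$

Since $J_\Omega(u)\le u$, dominated convergence and the Riemann–Lebesgue lemma give $\int_0^\infty J_\Omega\varphi^2\to2\sum_j\int_0^\infty J\varphi_j^2$. By (4), $\liminf p^\Omega(J_\Omega)\ge2\sum_jp^{(j)}(J)$ along the subsequence. Choosing each $J_\Omega$ nearly optimal proves the lemma. ∎

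### Proof of Theorem 6(a)

Let $m=\max(1,\lfloor\log_4n\rfloor)$, so that $\ln2n\le4m$. Let $x$ be a scalar signal with $\sigma=1$, $a<0$ and error $p^0$.

For $0\le i<m$, take $4^i$ copies of the signal $2^{-i}x_{t/2^i}$. By scaling, each copy has error $4^{-i}p^0(J_i)$, where now $J_i(u)=2^{-i}J(2^iu)$. Lemma 8 gives

$$R(n,k)\ge\inf_J\frac1m\sum_{i=0}^{m-1}\frac{p^0(J_i)}{p^0_*}. \tag{6}$$

For $n\le3$, (6) holds directly, using $x$ itself.

*Case $m<80k$.* Take $a=-1$, and let $\xi$ be the streaming minimizer from Appendix B. Let $k_i$ count the reports in $(2^i,2^{i+1})$. They cut $[1,2]$ into $k_i+1$ pieces, on each of which $J_i$ is at most the left endpoint. Hence

$$\frac1{p^0(J_i)}\le\frac1{p_*^0}-\int_1^2(u-J_i)\,\xi^2\le\frac1{p^0_*}-\frac{\xi(2)^2}{2(k_i+1)} .$$

So $p^0(J_i)/p_*^0\ge1+c_0/(k_i+1)$ for an absolute constant $c_0>0$. Since $\sum_ik_i\le k$, convexity gives

$$R(n,k)\ge1+\frac{c_0m}{k+m}\ge1+\frac{c_0m}{81k}.$$

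*Case $m\ge80k$.* Put $r=\lfloor m/(4k)\rfloor\ge20$, $\ell=2^{r/2}$ and $a=-1/\ell$.

Each report lies in $(2^{i-r},2^{i+r}]$ for at most $2r$ indices $i$. So at least $m/2$ of these intervals contain no report. For each such index, $J_i\le\ell^{-2}$ on $[0,\ell]$. The trajectory $\xi(u)=(1-u/\ell)_+$ then has energy at most $5/\ell$, so $p^0(J_i)\ge\ell/5$.

Formula (5) at $\tau=1$ gives $p_*^0\le2$. By (6), $R(n,k)\ge\ell/20\ge2^{r/4}$.

In both cases, $\ln R(n,k)$ is at least an absolute constant times $m/k$. ∎

### Proof of Theorem 6(b)

Since $R\ge1$, we may assume that $n$ is large. Let $q$ be as in Lemma 9, and put $\rho=(n/(26q^2))^{1/k}$. We show that $R(n,k)\ge c\rho/q^5$, which suffices because $q=O(\ln^6n)$. This is trivial unless $\rho\ge4q^2$, which we now assume.

Let $\mathcal D$ be the set of powers of $1/2$ in $[\sqrt{q/\rho},1]$. Take the echo signals with parameters

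$$(\Delta,M)=(1,2)\qquad\text{and}\qquad(\Delta,M)=(\Delta,\rho^j\Delta/q),\quad\Delta\in\mathcal D,\ 1\le j\le k .$$

All of these satisfy the hypotheses of Lemma 9. There are at most $1+k\log_2\rho\le q$ of them, each of order at most $13q\rho^k$. So twice their total order is at most $n$, and their streaming errors sum to $O(q^3)$. By Lemma 8, it is enough to find, for each schedule, one component with $1/p(J)=O(q^2/\rho)$.

If there is no report in $[0,2q]$, the component $(1,2)$ has $1/p(J)=O(q/n)$, as required.

Otherwise, let $\tau_1\le2q$ be the first report. Let $\Delta$ be the largest element of $\mathcal D$ strictly below $\tau_1$, or $\min\mathcal D$ if there is none. In either case,

$$\Delta J(\Delta)\le4q/\rho\qquad\text{and}\qquad\tau_1\le2q\Delta .$$

The $k$ disjoint intervals $(2q\rho^{j-1}\Delta,\rho^j\Delta]$, $1\le j\le k$, all miss $\tau_1$. So one of them contains no report. For that $j$ and $M=\rho^j\Delta/q$, we get $J(qM)/M\le2q^2/\rho$. Lemma 9 gives the required bound. ∎

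## Appendix E. Proof of Lemma 9

Note that $1\le M\le n$. Write $\langle\cdot\rangle$ for the mean over $\theta\in[-\pi,\pi]$, and $\operatorname{sinc}x=\sin x/x$.

We use classical spectral factorization (Fejér–Riesz, Szegő). A positive, even, pole-free rational function $f$ of $e^{i\theta}$ equals $|g(e^{i\theta})|^2$, where $g$ is real rational, has no zeros or poles in the closed unit disc, and satisfies $g(0)=\exp\langle\frac12\ln f\rangle$. If $f$ is a trigonometric polynomial, then $g$ is a polynomial of the same degree.

**Step 1: a discrete-time echo.** Let $\chi(\theta)=\frac12\cos^{2K}(\theta/2)$ and $\mu=\langle-\ln(1-\chi)\rangle$. Then

$$\frac1{4\sqrt K}\le\langle\chi\rangle\le\mu\le\ln2 .$$

Let $Q$ be the least integer with $\Gamma:=e^{Q\mu}\ge2M\Delta$. Then $2\le\Gamma\le4M\Delta$, and $1\le Q\le4\sqrt K\ln4n\le K$.

Put $F=(1-\chi)^{-Q}-1$, so that $1\le1+F\le2^K$. Factor $1/(1+F)=|g|^2$. The polynomial $g=\sum_lg_lz^l$ has degree $KQ\le q/2$, with $g_0=\Gamma^{-1/2}$ and $\sum_lg_l^2\le1$. Define

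$$\Phi(\theta)=g_0F(\theta)g(e^{-i\theta})=g_0\Big(\frac1{g(e^{i\theta})}-g(e^{-i\theta})\Big)=\sum_{l\in\mathbb Z}\phi_le^{-il\theta}.$$

The second expression gives $\phi_0=1-1/\Gamma$, and $\phi_l=-g_0g_l$ for $l\ge1$. Hence

$$|\Phi|^2\le\frac F\Gamma,\quad|\phi_l|\le2^K,\quad\tfrac12\le\phi_0\le1,\quad\sum_{l\ge1}\phi_l^2\le\frac1\Gamma,\quad\phi_l=0\ \text{ for }l>q/2. \tag{7}$$

Next we show that multiplying $F$ by $n$ barely changes the prediction error. We have

$$\frac{1+nF}{1+F}\le\min(n,\,1+nQ\chi).$$

For $3/\ln n\le|\theta|\le\pi$, we have $\chi\le e^{-K\theta^2/4}\le n^{-2}$, so the ratio is at most $2$. Its mean logarithm is therefore at most $3/\pi+\ln2<\ln8$.

Factoring $1/(1+nF)$ and normalizing the constant term gives $\Pi(\theta)=1-\sum_{l\ge1}\beta_le^{-il\theta}$, with real, absolutely summable coefficients, such that

$$|\Pi|^2(1+nF)\le8\Gamma . \tag{8}$$

**Step 2: a rational spectrum.** Let $W=2q/\Delta$ and $d=\lceil6WM\rceil$, so that $q\le d\le13qM/\Delta$.

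Let $P(\omega)$ be the Taylor polynomial of degree $d-1$ of $e^{i\omega M/2}$. For $|\omega|\le2W$, its error is at most $(eWM/d)^d\le2^{-d}$. The even rational function $\gamma=(\operatorname{Re}P)^2/|P|^2$ takes values in $[0,1]$ on the real line. For $|\omega|\le2W$, it is within $4\cdot2^{-d}$ of $\cos^2(\omega M/2)$.

Set $\tilde F=(1-\gamma^K/2)^{-Q}-1$. As a function of $\gamma\in[0,1]$, this has Lipschitz constant at most $K^22^K$. So $|\tilde F(\omega)-F(\omega M)|\le1/n$ for $|\omega|\le2W$. Define

$$S(\omega)=\frac2{W\Gamma}\cdot\frac{1+n\tilde F(\omega)}{1+(\omega/W)^{2d}} .$$

This rational function is even, positive, bounded and strictly proper, with degree at most $2d(KQ+1)\le2dq$. It is therefore the spectrum of a stable signal of order at most $dq\le13q^2M/\Delta$. Moreover,

$$S\ge\frac{nF(\omega M)}{W\Gamma}\ \text{ for }|\omega|\le W,\qquad
S\le\frac{4(1+nF(\omega M))}{W\Gamma}\ \text{ for }|\omega|\le2W, \tag{9}$$

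and

$$\int_{|\omega|>2W}S\le\frac{8n\,2^{K-2d}}\Gamma\le\frac1\Gamma. \tag{10}$$

**Step 3: the streaming error.** Define $\kappa$ by

$$\hat\kappa(\omega)=1-\Big(1-\operatorname{sinc}^2\frac\omega{2W}\Big)^q .$$

It is supported in $[-q/W,q/W]=[-\Delta/2,\Delta/2]$. Since $0\le\hat\kappa\le\min\big(1,q\operatorname{sinc}^2\frac\omega{2W}\big)$, we have $\|\kappa\|^2\le qW$. Also $1-\hat\kappa\le3^{-q}$ for $|\omega|\le2W$.

In (3), use $h(u)=\sum_{l\ge1}\beta_l\kappa(u-lM)$. The terms have disjoint supports contained in $u\ge M/2$. By (8),

$$\int_0^\infty\frac{h^2}u\le\frac2M\cdot qW\cdot8\Gamma\le128q^2 .$$

For the other term of (3), write $1-\hat h=\hat\kappa\,\Pi(\omega M)+(1-\hat\kappa)$. For $|\omega|\le2W$, (8) and (9) give

$$|1-\hat h|^2S\le\frac8{W\Gamma}\big(8\Gamma+9^{-q}n2^K\big)=O(1/W).$$

For $|\omega|>2W$, we have $|1-\hat h|^2\le18\Gamma$, and (10) applies. Thus $\int|1-\hat h|^2S=O(1)$, and $p_*=O(q^2)$.

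**Step 4: the error of an arbitrary profile.** Let $\psi(u)=\operatorname{sinc}^q(2u/\Delta)$. Its Fourier transform is supported in $[-W,W]$, and $\|\psi\|^2\le\pi\Delta/2$.

In (4), use $\varphi(u)=\sum_l\phi_l\psi(u-lM)$, for which $\hat\varphi=\hat\psi\,\Phi(\omega M)$. By (7) and (9),

$$\frac1{2\pi}\int\frac{|\hat\varphi|^2}S\le\frac{W\|\psi\|^2}n\le\frac{\pi q}n .$$

Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ keeps only the part $|u-lM|\le\Delta$ of the $l$-th term.

The pulses of $\varphi_1$ do not overlap, because $M\ge2\Delta$. Those with $l<0$ lie in $u<0$, and all of them lie in $u\le qM$. So (7) gives $\varphi_1(0)\ge1/2$ and

$$\int_0^\infty J\varphi_1^2\le\Delta J(\Delta)+\frac{2\Delta J(qM)}\Gamma\le\Delta J(\Delta)+\frac{J(qM)}M .$$

For $|u|>\Delta$, we have $|\psi(u)|\le2^{-q}\min(1,|u|^{-3})$. Therefore

$$|\varphi_2(u)|\le2^{K-q}\sum_{l\le q/2}\min\big(1,|u-lM|^{-3}\big).$$

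This is $O(2^{K-q})$ for all $u$, and $O(2^{K-q}u^{-2})$ for $u\ge qM$. For large $n$, it follows that $|\varphi_2(0)|\le1/4$ and

$$\int_0^\infty J\varphi_2^2\le\int_0^\infty u\,\varphi_2^2=O(4^{K-q}q^2n^2)\le\frac1n .$$

Hence $\varphi(0)\ge1/4$, and (4) gives $1/p(J)\le16\,\mathcal E_J(\varphi)$. The three estimates above bound $\mathcal E_J(\varphi)$ as claimed. ∎

## Appendix F. Proof of Proposition 10

The proof of (2) applies with the constraint $\xi(0)=1$, where $\xi$ now denotes the position coordinate. Here $\varphi=-\dot\xi$ and $\nu=\ddot\xi-(1+1/\Lambda)\dot\xi+\xi/\Lambda$.

For decaying trajectories, the frequency responses give $\|\xi\|\le\Lambda\|\nu\|$ and $\|\varphi\|\le\|\nu\|$. Averaging the identity $\xi(0)=\xi(u)+\int_0^u\varphi$ over $u\in[0,\Lambda^2]$ gives

$$|\xi(0)|\le\frac{\|\xi\|}\Lambda+\int_0^{\Lambda^2}|\varphi|\le2\|\nu\|+\sqrt{2\ln\Lambda}\,\|\sqrt u\,\varphi\| .$$

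The Cauchy–Schwarz inequality now yields the streaming bound.

For a schedule with $k$ reports, let $\rho=\Lambda^{1/(k+1)}$. One of the intervals $(\rho^{j-1},\rho^j]$, $1\le j\le k+1$, contains no report. With $M=\rho^j$, we have $J\le M/\rho$ on $[0,M]$.

The trajectory $\xi(u)=(1-u/M)_+^2$ has $|\nu|\le7/M$ on $[0,M]$ and vanishes afterwards. Its energy is at most $49/M+4/(3\rho)\le51/\rho$. ∎
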